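# STOCHASTIC APPROXIMATION UNDER RANDOM SHIFTS HIDDEN BY DEPENDENT NOISE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The minimum point of a strongly convex function of smoothness $\beta\ge2$ is estimated from $n$ measurements. At each measurement the argument receives an unobserved centered shift, of size at most $a\le1$ and of unknown law. The value receives a noise with bounded second moment, which may depend on the shift. We construct a noise that hides the shift exactly: two analytic functions with minimum points at distance of order $a^2$ give identically distributed data under every algorithm. For $\beta\ge3$ and a function class wide enough for the given noise level, the minimax mean square error has order $n^{-(\beta-1)/\beta}+a^4$, and Granichin's algorithm attains it. In dimension one, for $\beta>3$, we find all functions at which an ambiguity of order $a^2$ can occur. If the noise may depend on the past but not on the current shift, the minimax mean square error over the same class, for fixed $a>0$, has order $(\log\log n/\log n)^{2(\beta-1)}$.

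## 1. INTRODUCTION

Let $f_\tau$ be unknown functions indexed by a random parameter $\tau$ with mean $\bar\tau$. Granichin [1] estimates the minimum point $\theta_*$ of $f=f_{\bar\tau}$ from the values $y_k=f_{\tau_k}(x_k)+\xi_k$ at randomly probed points, with mean square error $O(n^{-(\beta-1)/\beta})$. The noise $\xi_k$ may depend on the past and on $\tau_k$.

His condition 3 reads
$$\mathbb E(\theta-\theta_*,\nabla f_\tau(\theta))\ge\delta|\theta-\theta_*|^2 .$$
It makes $\theta_*$ the minimum point of the averaged function $\mathbb Ef_\tau$ as well. This is true in his example $f_\tau(\theta)=(\theta-\tau)^2/2$, but generally false for shifts of a non-quadratic function. We ask how much of the result survives for shifts when strong convexity is required only of $f$ itself.

Averaging over shifts of size $a$ can move the minimum point by about $a^2$. This alone gives no lower bound, because an algorithm can learn the whole distribution of $y$ at every point. The spread of $y$ ordinarily grows with the slope of $f$ and so reveals the shifts. Our main result is that a noise depending on the shift can erase this information exactly, at all points at once.

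The order $n^{-(\beta-1)/\beta}$ was shown to be optimal by Polyak and Tsybakov [2]. Later work treats adversarial noise [3] and the sharp dependence on dimension [4]. In all of it the target minimizes the mean response.

In regression, unobserved shifts are called Berkson errors [5]. The nonparametric results [6,7] take their law as known. Schennach [8] allows an unknown law, but needs an additional instrumental measurement and mutually independent errors. For classical errors in variables, with independent errors, Schennach and Hu [9] found exceptional regression functions $\alpha_0+\alpha_1\log(e^{\alpha_2x}+\alpha_3)$. These overlap the functions of Section 4, although in [9] the points are not chosen by the experimenter. We know of no earlier minimax bounds for our problem, in which both laws are unknown and there is no instrument.

Section 3 gives the construction and the minimax rate. Section 4 determines, in dimension one, which functions permit such hiding. Section 5 shows that consistency returns, at a sharp logarithmic rate, when the noise is independent of the current shift.

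## 2. PROBLEM STATEMENT

Let $B_r$ be the closed ball of radius $r$ about the origin of $\mathbb R^N$. Fix $\beta\ge2$, $\sigma>0$, $L\ge1$, and let $\ell$ be the largest integer less than $\beta$. We take $\bar\tau=0$, $f_\tau(x)=f(x-\tau)$ and $0\le a\le1$. The measurements are
$$y_k=f(x_k-\tau_k)+\xi_k,\qquad |x_k|\le4-a,\quad k=1,2,\dots$$
An algorithm draws probing variables $\zeta_k$ and chooses $x_k$ as a measurable function of $\zeta_1,\dots,\zeta_k,y_1,\dots,y_{k-1}$. The *past* at time $k$ is $(\zeta_j,\tau_j,\xi_j)_{j<k}$. The assumptions are as follows.

1. The partial derivatives of $f:B_4\to\mathbb R$ of orders $0,\dots,\ell$ are bounded by $L$. Those of order $\ell$ are Hölder with exponent $\beta-\ell$ and constant $L$.

2. For all $x,z\in B_4$ we have $(\nabla f(x)-\nabla f(z),x-z)\ge L^{-1}|x-z|^2$. The minimum point $\theta_*$ lies in $B_1$.

3. The shifts $\tau_k$ have a common law on $B_a$ with mean zero, and $\tau_k$ is independent of the past.

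4. $\mathbb E\xi_k^2\le\sigma^2$, and $\zeta_k$ is independent of the triple (past, $\tau_k,\xi_k$).

Condition 4 is the noise assumption of [1], with independence understood jointly with the past. We also consider an additional condition.

5. $\tau_k$ is independent of the pair (past, $\xi_k$).

Let $\mathcal F$ be the class of functions satisfying 1 and 2. Put
$$R_n(a)=\inf\sup\mathbb E|\hat\theta_n-\theta_*|^2 .$$
The supremum is over all systems satisfying 1–4. The infimum is over all algorithms and estimates using $n$ measurements. They may know $n,a,N,\beta,L,\sigma$, but not the laws of the shifts and noises. Define $R_n^{\rm ind}(a)\le R_n(a)$ in the same way under conditions 1–5.

Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ and $\asymp$ depend only on $N,\beta,L,\sigma$. By $L_0=L_0(N,\beta,\sigma)$ we denote a constant large enough for $\mathcal F$ to contain the examples below.

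## 3. MAIN RESULT

Let $\zeta_k$ be uniform on $B_1$. Choose a polynomial vector function $K$ such that $\mathbb EK(\zeta_k)p(\zeta_k)=\nabla p(0)$ for all polynomials $p$ of degree at most $\ell$. It exists by the Riesz representation theorem. We use the algorithm of [1,2] in the form
$$\theta_0=0,\quad x_k=\theta_{k-1}+h_k\zeta_k,\quad \theta_k=\Pi\Big(\theta_{k-1}-\frac{2L}{kh_k}K(\zeta_k)y_k\Big),\tag{1}$$
where $h_k=k^{-1/(2\beta)}$ and $\Pi$ is the projection on $B_1$.

**Theorem 1.** *Let $\beta\ge2$, $L\ge L_0$ and $b=\min(\beta-1,2)$.*

*(a) For every $a\in(0,1]$ there are two systems satisfying 1–4 whose minimum points are at least $ca^2$ apart, and for which every algorithm gives the same law of the whole sequence $(\zeta_k,x_k,y_k)_{k\ge1}$. Both have analytic functions and i.i.d. pairs $(\tau_k,\xi_k)$.*

*(b) Under conditions 1–4, algorithm (1) satisfies*
$$\mathbb E|\theta_n-\theta_*|^2\le C\big(n^{-(\beta-1)/\beta}+a^{2b}\big).$$

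*(c) If $\beta\ge3$, then for all $n\ge1$ and $0\le a\le1$*
$$R_n(a)\asymp n^{-(\beta-1)/\beta}+a^4.\tag{2}$$
*If $2\le\beta<3$, the order in (b) is minimax for $a\le n^{-\varepsilon}$, with constants depending also on $\varepsilon>0$.*

Notes. By (a), no algorithm is consistent over the class for any fixed $a>0$. For $\beta\ge3$ the rate of [1] can be kept exactly when $a=O(n^{-(\beta-1)/(4\beta)})$. The example in (a) has unbounded noise, with $\sigma$ comparable to the oscillation of $f$ along the shifted axis. This is why $L_0$ depends on $\sigma$. We do not determine $R_n(a)$ when $\beta<3$ and $a\to0$ more slowly than every power of $n$.

We need three lemmas. The first can also be derived from the Cauchy-preserving maps of Pitman and Williams [10]. We prove it directly.

**Lemma 1.** *If $\vartheta$ is uniform on $(0,\pi)$ and $u>|w|$, then*
$$\frac{u+w\cos\vartheta}{\sin^2\vartheta}\ \overset d=\ \frac{u+\sqrt{u^2-w^2}}{2\sin^2\vartheta}.$$

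Proof. Put $S=u+\sqrt{u^2-w^2}$. The left side is positive and tends to infinity at both ends of $(0,\pi)$. Let $t$ be at least its minimum. The left side is at most $t$ exactly when $\cos\vartheta$ lies between the roots $z_1,z_2\in(-1,1)$ of $tz^2+wz+u-t$. These roots satisfy
$$z_1z_2=\frac ut-1,\qquad(1\mp z_1)(1\mp z_2)=\frac{u\pm w}t.$$
Writing $z_i=\cos\vartheta_i$, we get
$$\cos(\vartheta_1-\vartheta_2)=z_1z_2+\sqrt{(1-z_1^2)(1-z_2^2)}=\frac St-1.$$
At the minimum the roots coincide, so the minimum is $S/2$. The distribution function is therefore $\pi^{-1}\arccos(S/t-1)$ for $t\ge S/2$. It depends only on $S$, and the pair $(S/2,0)$ gives the same $S$ as $(u,w)$. ∎

**Lemma 2.** *Let $f$ on $[-4,4]$ have $f''>0$ and an interior minimum point $\theta_*$. Suppose that for some real constants*
$$f''=c_0+c_1f'+c_2(f')^2,\qquad c_2\ne0.\tag{3}$$
*For all small $\rho>0$ there are an analytic function $\tilde f$ and random variables $\tau,\xi,\tilde\xi$, not depending on $x$, such that*
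$$f(x-\tau)+\xi\ \overset d=\ \tilde f(x)+\tilde\xi\qquad\text{for all }|x|\le4-2\rho.\tag{4}$$
*Here $\mathbb E\tau=0$, $|\tau|\le2\rho$, and $\mathbb E\xi^2,\mathbb E\tilde\xi^2\le6/c_2^2$. As $\rho\to0$, the function $\tilde f$ tends to $f$ on $[-4,4]$ with all derivatives, and its minimum point is*
$$\tilde\theta=\theta_*-\frac{f'''(\theta_*)}{4f''(\theta_*)}\rho^2+O(\rho^3).\tag{5}$$
*The constants in this lemma depend on $f$.*

Proof. By (3), the function $H=e^{-c_2f}$ solves the linear equation $H''=c_1H'-c_0c_2H$. Thus $H$ extends analytically to the line, and $f$ to a neighborhood of $[-4,4]$. Since the equation has constant coefficients,
$$H(z-\eta)=A(\eta)H(z)+D(\eta)H'(z),$$
with analytic $A(\eta)=1+O(\eta^2)$ and $D(\eta)=-\eta+O(\eta^2)$ not depending on $z$.

Take $\vartheta$ as in Lemma 1 and define $\eta$ near zero by $D(\eta)/A(\eta)=\rho\cos\vartheta$. Then $\eta=-\rho\cos\vartheta+O(\rho^2)$. Put
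$$\tau=\eta-\mathbb E\eta,\qquad\tilde\xi=\frac{\log\sin^2\vartheta}{c_2},\qquad\xi=\tilde\xi+\frac{\log A(\eta)}{c_2}.$$
The stated bounds hold for small $\rho$, since $\mathbb E(\log\sin^2\vartheta)^2=4\log^22+\pi^2/3<6$.

With $z=x+\mathbb E\eta$ we have
$$f(x-\tau)+\xi=-\frac1{c_2}\log\frac{H(z)+\rho H'(z)\cos\vartheta}{\sin^2\vartheta}.$$
Lemma 1 now gives (4) with
$$\tilde f(x)=-\frac1{c_2}\log\frac{H(z)+\sqrt{H(z)^2-\rho^2H'(z)^2}}2 .$$
This formula also gives the convergence to $f$.

Taking expectations in (4) shows that $\tilde f(x)-\mathbb Ef(x-\tau)$ is constant. Since $\mathbb E\tau^2=\rho^2/2+O(\rho^3)$, we obtain $\tilde f'=f'+\rho^2f'''/4+O(\rho^3)$ near $\theta_*$. This proves (5). ∎

The first bound of the next lemma is that of [2]. The second uses the familiar method of matching moments under Gaussian noise; see, for example, [11].

**Lemma 3.** *Let $L\ge L_0$. Then $R_n^{\rm ind}(a)\ge cn^{-(\beta-1)/\beta}$, and for every integer $m\ge1$*
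$$R_n^{\rm ind}(a)\ge c\,(a/m)^{2(\beta-1)}\exp\{-n(Ca^2/m)^m\}.\tag{6}$$

Proof. We use the two-point bound [12, Theorem 2.2]. If two systems have minimum points at distance $\Delta$, and the Kullback–Leibler divergence of their data laws is at most $\kappa$, then the risk is at least $\Delta^2e^{-\kappa}/16$. For i.i.d. pairs $(\tau_k,\xi_k)$, the chain rule bounds this divergence by $n$ times the largest divergence of one measurement.

Let the noises be i.i.d. $N(0,\sigma^2)$, independent of the shifts. For $0<\lambda\le1$ and a small constant $\delta$, put
$$f_\pm(x)=\tfrac12|x|^2\pm\delta\lambda^\beta\sin(2\pi x^{(1)}/\lambda),$$
where $x^{(1)}$ is the first coordinate. These functions belong to $\mathcal F$, and their Hessians lie between $I/2$ and $3I/2$. Also $f_-(x)=f_+(-x)$ and $|\nabla f_\pm(0)|=2\pi\delta\lambda^{\beta-1}$. Hence $\Delta\asymp\lambda^{\beta-1}$. With no shifts and $\lambda=n^{-1/(2\beta)}$ we have $\kappa\le C$, which gives the first bound.

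For (6) let $a>0$ and $\lambda=a/m$. Shift along the first axis by the sum $t$ of $2m$ independent variables uniform on $[-\lambda/2,\lambda/2]$. The characteristic function of $t$ has zeros of order $2m$ at $2\pi l/\lambda$ for all integers $l\ne0$. Thus
$$\mathbb E\,p(t)e^{2\pi ilt/\lambda}=0\qquad\text{for polynomials $p$ with }\deg p<2m.\tag{7}$$

Fix $x$ and put $X_\pm=f_\pm(x-\tau)-\mathbb Ef_-(x-\tau)$. Then $|X_\pm|\le Ca$, and $X_\pm$ is a common quadratic polynomial in $t$ plus or minus the sine term. The difference $X_+^j-X_-^j$ contains only odd powers of the sine, and these have no constant Fourier term. By (7), $\mathbb EX_+^j=\mathbb EX_-^j$ for $j\le m$.

Let $p_\pm$ be the densities of $X_\pm+\xi$, and $p_0$ that of $\xi$. Since $\mathbb EX_-=0$, Jensen's inequality gives $p_-\ge cp_0$. Expanding $p_\pm/p_0$ in Hermite polynomials, we find
$$\int\frac{(p_+-p_-)^2}{p_-}\le C\sum_{j>m}\frac{(\mathbb EX_+^j-\mathbb EX_-^j)^2}{j!\,\sigma^{2j}}\le(Ca^2/m)^m .$$
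The left side bounds the divergence of one measurement, and (6) follows. ∎

**Proof of Theorem 1.** (a) Put $s=\sigma/3$ and
$$f(x)=s\big(\log(1+e^x)-2x/3\big).$$
With $u=e^x/(1+e^x)$ we have $f'=s(u-2/3)$ and $f''=su(1-u)$. So (3) holds with $c_2=-1/s$. Moreover $\theta_*=\log2$ and $f'''(\theta_*)/f''(\theta_*)=-1/3$.

Apply Lemma 2 with $\rho=\rho_0a$, where $\rho_0\le1/2$ is a small constant. The first system has the function $f$ and independent copies of $(\tau,\xi)$. The second has $\tilde f$ and independent copies of $(0,\tilde\xi)$. For $N>1$, add half the squared norm of the other coordinates to both functions.

Both systems satisfy 1–4 if $L\ge L_0$, and by (5)
$$\tilde\theta-\theta_*=\rho^2/12+O(\rho^3)\ge ca^2 .$$
By (4), the conditional law of $y_k$, given $\zeta_k$ and all earlier data, is the same in the two systems. Induction on $k$ proves (a).

(b) Put $F(x)=\mathbb Ef(x-\tau)$. It satisfies condition 1 on $B_3$. Since $\mathbb E\tau=0$, Taylor's formula gives $|\nabla F-\nabla f|\le Ca^b$.

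Let $g_k=K(\zeta_k)y_k/h_k$. Since $\mathbb EK(\zeta_k)=0$, conditions 3 and 4 give
$$\mathbb E(g_k\mid\text{past})=\nabla F(\theta_{k-1})+O(h_k^{\beta-1}),\qquad\mathbb E|g_k|^2\le Ch_k^{-2}.$$
Put $d_k=\mathbb E|\theta_k-\theta_*|^2$. The projection property, condition 2 and the inequality $2uw\le u^2/L+Lw^2$ yield
$$d_k\le\Big(1-\frac2k\Big)d_{k-1}+\frac Ck\big(k^{-(\beta-1)/\beta}+a^{2b}\big).$$
Multiplying by $k(k-1)$ and summing over $2\le k\le n$ proves (b). The case $n=1$ is trivial.

(c) Part (a) gives $R_n(a)\ge ca^4$. Together with (b) and the first bound of Lemma 3, this proves (2). If $a\le n^{-\varepsilon}$, then (6) with $m=\lceil1/\varepsilon\rceil$ gives $R_n(a)\ge c_\varepsilon a^{2(\beta-1)}$. This proves the last assertion. ∎

## 4. SPOTTING THE SHIFT UNDER DEPENDENT NOISE

Let $N=1$. For $f\in\mathcal F$, define the *ambiguity* $\omega_f(a)$ as the supremum of $|\tilde\theta-\theta_*|$ over the minimum points $\tilde\theta$ of all $\tilde f\in\mathcal F$ such that
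$$f(x-\tau)+\xi\ \overset d=\ \tilde f(x-\tilde\tau)+\tilde\xi\qquad\text{for all }|x|\le4-a.\tag{8}$$
Here $(\tau,\xi)$ and $(\tilde\tau,\tilde\xi)$ are any pairs whose shifts are centered and bounded by $a$, and whose noises have second moment at most $\sigma^2$. Thus $\omega_f(a)$ measures what remains undetermined after infinitely many measurements with i.i.d. pairs.

**Theorem 2.** *Let $N=1$, $\beta>3$, $f\in\mathcal F$ and $|\theta_*|<1$. The following hold as $a\to0$, with constants depending also on $f$.*

*(a) If $f$ satisfies an equation (3) on $[-4,4]$ and $f'''(\theta_*)\ne0$, then $\omega_f(a)\asymp a^2$, provided that $\sigma$ and $L$ are large enough for this $f$.*

*(b) For every other $f$, and any $\sigma$, we have $\omega_f(a)=O(a^{\min(\beta-1,3)})=o(a^2)$.*

Note. Solving the linear equation for $H$ lists the solutions of (3) with $f''>0$. Up to an affine change of argument, a positive factor and an added affine function, they are
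$$\log\cosh x,\qquad-\log\cos x,\qquad-\log\sinh x,\qquad-\log x .$$
They are the cumulant functions of four of the six exponential families of Morris [13]. The quadratic function of [1, Section 4] is not among them.

Proof. Suppose that (8) holds. Put $\nu=\min(\beta-1,3)$, $w=\mathbb E\tau^2$ and $\tilde w=\mathbb E\tilde\tau^2$.

Equality of means shows that $\mathbb Ef(x-\tau)-\mathbb E\tilde f(x-\tilde\tau)$ is constant. Differentiating twice and three times gives $\tilde f''-f''=O(a)$ and $\tilde f'''-f'''=O(a^{\nu-2})$. Differentiating once and using Taylor's formula then gives
$$\tilde f'-f'=\tfrac12(w-\tilde w)f'''+O(a^\nu).\tag{9}$$
By condition 2,
$$|\tilde\theta-\theta_*|\le C|w-\tilde w|\,|f'''(\theta_*)|+Ca^\nu.\tag{10}$$
This proves the upper bound in (a), and it proves (b) when $f'''(\theta_*)=0$. The lower bound in (a) is Lemma 2 with $\rho=a/2$.

Next compare variances. The left side of (8) has variance
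$$w(f')^2-2\operatorname{Cov}(\tau,\xi)f'+\operatorname{Cov}(\tau^2,\xi)f''+\operatorname{Var}\xi+O(a^3),$$
and the two covariances are $O(a)$ and $O(a^2)$. In the same formula for the right side, we may replace $\tilde f',\tilde f''$ by $f',f''$ at a cost $O(a^3)$, by (9) and the bound on $\tilde f''-f''$. Hence, for $r\le4-a$,
$$|w-\tilde w|\,\Delta_r\le Ca^3,\tag{11}$$
where $\Delta_r$ is the uniform distance on $[-r,r]$ from $(f')^2$ to the span of $1,f',f''$.

If $\Delta_r>0$ for some $r<4$, then (10) and (11) give the bound in (b). Otherwise, for each $r<4$, the coefficient triples that represent $(f')^2$ on $[-r,r]$ form a nonempty affine subspace of $\mathbb R^3$. These subspaces decrease with $r$, so they have a common point. Its coefficient of $f''$ is nonzero, because $f'$ takes infinitely many values. Thus (3) holds on $[-4,4]$, and all cases are covered. ∎

## 5. NOISE INDEPENDENT OF THE CURRENT SHIFT

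Now assume condition 5 as well, in any dimension. Let the points $x_k$ be independent and uniform on $B_3$, and put
$$\hat\varphi(t)=\frac1n\sum_{k=1}^ne^{ity_k},\qquad\hat\psi(t)=\frac1n\sum_{k=1}^nx_ke^{ity_k}.$$

A *model* is a function $\tilde f\in\mathcal F$ together with a centered law of $\tilde\tau$ on $B_1$. With $x$ uniform on $B_3$ and independent of $\tilde\tau$, define
$$\tilde\varphi(t)=\mathbb Ee^{it\tilde f(x-\tilde\tau)},\qquad\tilde\psi(t)=\mathbb E\,xe^{it\tilde f(x-\tilde\tau)}.$$
The estimate $\tilde\theta$ is the minimum point of $\tilde f$ for a model that minimizes
$$\|\hat\psi\tilde\varphi-\hat\varphi\tilde\psi\|_{L^2[0,1]}.\tag{12}$$
The models form a compact metric space on which (12) is continuous, so a measurable choice exists. We make no claim of computational efficiency.

Cancelling an unknown common factor by cross-multiplication is a device from blind channel identification [14]. The scale $\log\log n/\log n$ arises through moments, as it does in [11], where the noise law is known.

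**Theorem 3.** *Let $\beta\ge2$. Under conditions 1–5, for all large $n$ and all $a\le1$,*
$$\mathbb E|\tilde\theta-\theta_*|^2\le C\Big(\frac{\log\log n}{\log n}\Big)^{2(\beta-1)}.$$
*If $L\ge L_0$, then for all large $n$*
$$R_n^{\rm ind}(a)\ge c\Big(\frac{a\log\log n}{\log n}\Big)^{2(\beta-1)}.$$

Proof. The lower bound is (6) with $m=\lceil3\log n/\log\log n\rceil$. We prove the upper bound in four steps.

*Step 1: removing the noise.* Let $\varphi,\psi$ correspond to the true model, and put $Q(t)=n^{-1}\sum_ke^{it\xi_k}$. By conditions 4 and 5, both $\hat\varphi-Q\varphi$ and $\hat\psi-Q\psi$ are averages of bounded martingale differences. Their mean squares are $O(1/n)$ for every $t$.

By Chebyshev's inequality, outside an event of probability $O((\log n)^{-2\beta})$, both have $L^2[0,1]$ norm at most $n^{-1/4}$, and $n^{-1}\sum_k|\xi_k|\le(\log n)^\beta$. Since $|\tilde\theta-\theta_*|\le2$, the exceptional event contributes less than the claimed bound. From now on we fix data outside it.

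For every model, (12) differs from $\|Q(\psi\tilde\varphi-\varphi\tilde\psi)\|_{L^2[0,1]}$ by at most $4n^{-1/4}$. The latter norm vanishes for the true model. Also $|Q|\ge1/2$ on $[0,t_0]$, where $t_0=(\log n)^{-\beta}/2$. So the fitted model satisfies
$$\|\psi\tilde\varphi-\varphi\tilde\psi\|_{L^2[0,t_0]}\le16n^{-1/4}.\tag{13}$$

*Step 2: passing to moments.* Take independent $x,\tilde x,\tau,\tilde\tau$, with $x,\tilde x$ uniform on $B_3$ and the shifts drawn from the true and fitted laws. Expectations below refer to these variables. Put
$$v=(v_1,v_2)=(x-\tau-\theta_*,\ \tilde x-\tilde\tau-\tilde\theta)\in\mathbb R^{2N},$$
$$G(v)=f(\theta_*+v_1)-f(\theta_*)+\tilde f(\tilde\theta+v_2)-\tilde f(\tilde\theta).$$
Then $G(v)\asymp|v|^2$ and $0\le G\le4L$. For real $t$, the function $\Psi(t)=\mathbb E(x-\tilde x)e^{itG}$ has the same modulus as $\psi\tilde\varphi-\varphi\tilde\psi$.

We use a consequence of the Legendre expansion. For a polynomial of degree at most $m$, $m\ge1$, the sum of the moduli of its coefficients is at most $C^m$ times its $L^2[0,1]$ norm.

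Let $m=\lfloor\log n/(8\log(1/t_0))\rfloor$. On $[0,1]$, the function $u\mapsto\Psi(t_0u)$ differs from its Taylor polynomial of degree $m$ by at most $Ct_0^{m+1}\le Cn^{-1/8}$. By (13),
$$|\mathbb E(x-\tilde x)G^j|\le j!\,t_0^{-j}C^mn^{-1/8},\qquad 0\le j\le m.$$
Here $C^m=n^{o(1)}$. Put $J=\lfloor\kappa\log n/\log\log n\rfloor$, with a constant $\kappa>0$ so small that $J\le m$ and $J!\,t_0^{-J}\le n^{1/50}$. For large $n$,
$$|\mathbb E(x-\tilde x)G^j|\le n^{-1/10},\qquad0\le j\le J.\tag{14}$$

*Step 3: the low levels of $G$.* If $|v_1|\le1$, then $\theta_*+v_1+\tau\in B_3$ for every $\tau\in B_1$. Conditioning on such a $v_1$ therefore leaves the law of $\tau$ unchanged. The same holds for $v_2$ and $\tilde\tau$. So on $\{|v|\le1\}$ the vector $v$ has the constant density $\operatorname{vol}(B_3)^{-2}$, and
$$\mathbb E(x-\tilde x\mid v)=\theta_*-\tilde\theta+v_1-v_2.\tag{15}$$
The laws of the shifts have disappeared.

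Fix a small constant $u_0$ such that $\{G\le u_0\}\subset\{|v|<1\}$. For $0\le u\le u_0$ put
$$V(u)=\int_{G\le u}dv,\qquad W(u)=\int_{G\le u}(v_1-v_2)\,dv .$$
Clearly $V(u)\asymp u^N$. Let $r\ge0$ be the largest integer less than $(\beta-1)/2$. We claim that
$$W(u)=\sum_{i=1}^rW_iu^{N+i}+O(u^{N+(\beta-1)/2}),\qquad|W_i|\le C,\tag{16}$$
and that for $\beta>2$
$$V(u)=V_0u^N+O(u^{N+\min(\beta-2,1)/2}),\qquad V_0\asymp1.\tag{17}$$

For $\beta=2$, (16) follows from $G\asymp|v|^2$. For $\beta>2$, let $\sum_{j=2}^\ell\Gamma_j$ be the Taylor polynomial of $G$ at zero, with $\Gamma_j$ homogeneous of degree $j$. For a unit vector $e=(e_1,e_2)$ we have $\Gamma_2(e)\ge1/(2L)$. By the implicit function theorem, for small $|t|$ the equation
$$\sum_{j=2}^\ell t^{j-2}z^j\Gamma_j(e)=1$$
has a unique smooth solution $z(e,t)$ near $\Gamma_2(e)^{-1/2}$. Its $t$-derivatives of each fixed order are uniformly bounded. By uniqueness, $z(-e,-t)=z(e,t)$.

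For $t>0$ we have $G(tz(e,t)e)=t^2+O(t^\beta)$, and the radial derivative of $G$ is at least $|v|/L$. So the convex set $\{G\le t^2\}$ has radius $tz(e,t)+O(t^{\beta-1})$ in direction $e$. Integration in polar coordinates gives (17) and
$$W(t^2)=\frac{t^{2N+1}}{2N+1}\int(e_1-e_2)\,z(e,t)^{2N+1}\,de+O(t^{2N+\beta-1}).$$
The integral is a smooth odd function of $t$. Its Taylor expansion gives (16).

*Step 4: a polynomial that selects the low levels.* Put $p=N+\ell+3$, $M=p+r+1$, $d=\lfloor J/M\rfloor$ and $\lambda^2=4L/d^2$. Thus $\lambda\asymp\log\log n/\log n$. The Fejér kernel
$$\Phi(s)=\Big(\frac{\sin d\phi}{d\sin\phi}\Big)^2,\qquad s=d^2\sin^2\phi,$$
is a polynomial in $s$ of degree $d-1$. On $[0,d^2]$ it satisfies $0\le\Phi\le\min(1,1/s)$, and Markov's inequality for polynomials gives $|\Phi'|\le2$. Since $\Phi(0)=1$, we have $\Phi\ge1/2$ on $[0,1/4]$.

Let $q=\Phi^Mq_0$, where the polynomial $q_0$ of degree at most $r$ is determined by
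$$\int_0^{d^2}q(s)s^{N-1+i}\,ds=\begin{cases}1,&i=0,\\0,&1\le i\le r.\end{cases}\tag{18}$$
The matrix of this linear system dominates $2^{-M}$ times the fixed positive definite matrix $\big(\int_0^{1/4}s^{N-1+i+j}ds\big)$. Hence $q_0$ has bounded coefficients, and
$$\deg q\le J,\qquad|q(s)|+|q'(s)|\le C(1+s)^{-p}\quad\text{on }[0,d^2].\tag{19}$$

Put $I=\mathbb E(x-\tilde x)q(G/\lambda^2)$. The polynomial $u\mapsto q(d^2u)$ is bounded on $[0,1]$. The coefficient bound of Step 2 and (14) give $|I|\le C^Jn^{-1/10}\le n^{-1/11}$ for large $n$. On the other hand, (15) and (19) give
$$\operatorname{vol}(B_3)^2I=(\theta_*-\tilde\theta)\int_0^{u_0}q(u/\lambda^2)\,dV(u)+\int_0^{u_0}q(u/\lambda^2)\,dW(u)+O(\lambda^{2p}).\tag{20}$$

By (18) and (19), the integral of $q(u/\lambda^2)$ against $d(u^{N+i})$ over $[0,u_0]$ equals $N\lambda^{2N}+O(\lambda^{2p})$ for $i=0$, and $O(\lambda^{2p})$ for $1\le i\le r$. A remainder of order $u^\alpha$ with $0<\alpha\le p-2$ contributes $O(\lambda^{2\alpha})$, by integration by parts and (19). By (16), the second integral in (20) is therefore $O(\lambda^{2N+\beta-1})$.

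The first integral in (20) is at least $c\lambda^{2N}$ for large $n$. For $\beta>2$ this follows in the same way from (17). For $\beta=2$ we have $r=0$, so $q\ge0$ on $[0,d^2]$ and $q\ge c$ on $[0,1/4]$. The integral is then at least $cV(\lambda^2/4)$.

Consequently
$$|\tilde\theta-\theta_*|\le C\big(\lambda^{\beta-1}+\lambda^{-2N}n^{-1/11}\big)\le C\lambda^{\beta-1},$$
which proves the theorem. ∎
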